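\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\title{Tight size-independent round bounds\\ for auction methods in optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Consider a transport problem with real weights of total $L$ and real costs of range $C$. An auction that settles a maximal set of claims in each round reaches error $L\eps$ in $O((C/\eps)^2)$ rounds, whatever the size of the problem. We prove that this size-independent bound is optimal among deterministic methods that learn the costs through bids and through greedy passes over the arcs in a worst-case order. The method may use arbitrary real prices and quantities, unlimited computation, and any size-independent number of operations per round. We prove the same bound for randomized methods that use only worst-case maximal matchings, with unit quantities and boundedly many price classes. For $(1-\eps)$-approximate bipartite matching from maximal matching queries, this raises the lower bound from $\Omega(1/\eps)$ to $\Omega(1/\eps^2)$ rounds, for deterministic edge queries and for randomized vertex queries.
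\end{abstract}

\section{Introduction}

Auctions are among the simplest numerical methods for optimal transport. Sinks bid for supply, prices rise, and the size of the price step controls the error. Walsh and Dieci~\cite{WD} showed that an auction can work directly with real weights: their general auction terminates, with error at most $L\eps$. They gave no bound on the number of iterations, and they suggested parallel versions, reverse auctions and adaptive $\eps$-scaling as directions for further work.

This raises a basic question. How many rounds does the best possible auction need, if the bound may depend on neither the weights nor the size of the problem?

When each round settles a maximal set of claims, $O((C/\eps)^2)$ rounds are enough~\cite{ALT,LRZ}. However, a price needs only about $C/\eps$ steps to cross its whole range, and the best lower bound known to us is of that order~\cite{KK}. One might therefore hope for a much faster auction. It could scale $\eps$, run in both directions, offer unequal quantities, or solve the problem exactly on all the arcs seen so far before choosing its next prices.

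We show that none of these devices improves the exponent. In the model of Section~\ref{s:model}, we prove the following.
\begin{enumerate}
\item A threshold auction reaches error $L\eps$ in at most $28(C/\eps)^2$ rounds, for all real weights and costs and all $\eps\le C$ (Theorem~\ref{t:upper}). This is a variant of known algorithms.
\item Every deterministic method that makes a bounded number of bidding operations and greedy passes in each of $T$ rounds has error greater than $CL/(50\sqrt T)$ on some assignment problem (Theorems~\ref{t:price} and~\ref{t:any}). If the passes select arcs by comparing prices, the size of that problem is exponential in a polynomial in $T$.
\item The same error occurs with probability at least $4/5$ for randomized methods that use only maximal matchings chosen by an adversary, with unit quantities and boundedly many price classes (Theorem~\ref{t:rand}).
\end{enumerate}

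The lower bounds rest on a diffusion argument. The adversary gives each vertex an integer level and, with few exceptions, shows only arcs that join equal levels. A nearly perfect matching, in which every arc climbs one level, stays hidden. We show that a whole round can be answered by moving the levels by one step of a random walk with bounded variance. After $T$ rounds, some level still holds a fraction $\Omega(1/\sqrt T)$ of the vertices, and a plan that misses the hidden matching loses that much weight.

\section{Background}

The auction method is due to Bertsekas~\cite{B}. Bertsekas and Casta\~n\'on~\cite{BC} extended it to transport problems with integer weights, and Walsh and Dieci~\cite{WD} to real weights. We use the terminology of~\cite{WD}.

\subsection{Transport problem}

Sinks $i\in I$ have demands $d_i>0$, sources $j\in J$ have supplies $s_j>0$, and $L=\sum_i d_i=\sum_j s_j$. Every pair $(i,j)$ is an arc, with a cost coefficient $c_{ij}\in[-C,0]$. A \emph{complete plan} is a flow $f\ge0$ with $\sum_jf_{ij}=d_i$ and $\sum_if_{ij}=s_j$. The goal is to maximize $\sum c_{ij}f_{ij}$. If $P^*$ is the maximum, the \emph{error} of $f$ is $P^*-\sum c_{ij}f_{ij}$. For any price vector $p$, weak duality gives
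\begin{equation}\label{e:dual}
P^*\le\sum_i d_ix_i+\sum_j s_jp_j,\qquad x_i:=\max_j\,(c_{ij}-p_j).
\end{equation}

\subsection{Auction rounds}\label{s:model}

The auctioneer knows the weights and $C$, and learns about the costs through two operations. Fix an integer $K\ge1$, the \emph{width}.

\begin{definition}[Bidding operation]
The auctioneer posts real prices $p_j$. Each sink reports the $K$ sources with the largest values of $c_{ij}-p_j$, together with their costs. Ties go to the smaller index. In a \emph{reverse} bidding operation, sinks and sources exchange roles.
\end{definition}

\begin{definition}[Claims pass]
The auctioneer posts real prices $p_j$, thresholds $u_i$, quantities $D_i,S_j\ge0$, and a set of arcs $Q$. An arc is \emph{eligible} if it lies in $Q$ and $c_{ij}-p_j\ge u_i$. The arcs are scanned in an order that is part of the problem, is the same in every pass, and is unknown to the auctioneer. Each eligible arc receives a claim equal to the smaller of what remains of $D_i$ and of $S_j$. The positive claims are reported.
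\end{definition}

The claims of a pass are \emph{maximal}: every eligible arc has an end whose quantity is exhausted.

A pass is \emph{price-based} if membership in $Q$ is a Boolean function of at most $K$ comparisons $\alpha_i\ge\beta_j$, each with its own posted real vectors $\alpha$ and $\beta$. Arcs reported in earlier rounds may also be added to $Q$ or removed from it at will.

\begin{definition}[Auction method]
An \emph{auction method of width $K$} makes at most $K$ operations in each round. These run independently, and may depend in any way on the answers from earlier rounds. After its last round the method returns a complete plan, which may use arcs that were never reported.
\end{definition}

An iteration of the general auction of~\cite{WD} needs the best and second-best source of each sink, so it is one round of width two. The same holds for the forward and reverse assignment auctions, with or without $\eps$-scaling.

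\subsection{Known bounds on the number of rounds}

Bids alone cannot give a size-independent bound, even for constant error. This follows from work on the interaction needed to reach an efficient allocation~\cite{DNO,ANRW}.

Greedy passes do give such bounds, and they have been studied mainly for $(1-\eps)$-approximate matching in data streams. McGregor~\cite{McG} obtained a number of passes that depends only on $\eps$. For bipartite graphs, Ahn and Guha~\cite{AG} came within a doubly logarithmic factor of $\eps^{-2}$, and the auction of Assadi, Liu and Tarjan~\cite{ALT} reached $O(\eps^{-2})$. Lahn, Raghvendra and Zhang~\cite{LRZ} obtained $O((C/\eps)^2)$ phases of maximal matching for transport. Some methods have a nearly linear dependence on $1/\eps$~\cite{JST,A}, but they use other operations and their bounds grow with the size of the problem.

Binti Khalil and Konrad~\cite{KK} proved that deterministic algorithms need $\Omega(1/\eps)$ rounds if each round computes a maximal matching in a vertex-induced subgraph. Konrad, Naidu and Steward~\cite{KNS} introduced queries on arbitrary edge sets and obtained tight deterministic bounds for up to three rounds. For unrestricted semi-streaming algorithms, Assadi and Sundaresan~\cite{AS} proved a conditional lower bound of order $\log(1/\eps)$.

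Like~\cite{KK,KNS}, we use an adversary that builds the graph as it answers. Exposing one hidden coordinate per round, to defeat many simultaneous queries, goes back to Nemirovski's lower bound for parallel convex optimization~\cite{N}. The additional difficulty here is that every answer must be exactly maximal, and that the method may recombine the arcs of different answers.

\section{Threshold auction for the transport problem}

The following method is a variant of those in~\cite{ALT,LRZ}. It uses the claim lists of~\cite{WD}, so the weights need not be rounded.

\subsection{Description and terminology}

Let $0<\eps\le C$ and $\delta=\eps/3$. Each source has a price $p_j$ and each sink has a threshold $u_i$. All are initially zero. A \emph{claim} $(i;b,q)$ on source $j$ gives quantity $q$ to sink $i$ at bid price $b\in\{p_j,p_j+\delta\}$. Unclaimed supply has price zero, and occurs only where $p_j=0$. Let $D_i$ be the unsatisfied demand of $i$, and let $S_j$ be the part of the supply of $j$ whose price is $p_j$.

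\subsection{Iteration}

While $\sum_iD_i>L\delta/C$, do the following.
\begin{enumerate}
\item Make one claims pass with $p,u,D,S$ and $Q=I\times J$.
\item Record each new claim on $j$ at price $p_j+\delta$. Take its quantity from the supply at price $p_j$, displacing any previous holders.
\item If $S_j$ was exhausted in the pass, raise $p_j$ by $\delta$. If $D_i$ was not exhausted in the pass, lower $u_i$ by $\delta$.
\end{enumerate}

\subsection{Resulting transport plan}

The plan consists of the final claims, together with an arbitrary assignment of the remaining demand to the unclaimed supply.

\section{Mathematical results}

\subsection{Threshold auction round bound}

\begin{theorem}\label{t:upper}
For all real weights, all costs in $[-C,0]$ and $0<\eps\le C$, the threshold auction stops after at most $28(C/\eps)^2$ rounds, with error at most $L\eps$. This holds for any choice of maximal claims in each pass.
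\end{theorem}

\begin{proof}
We maintain two inequalities:
\[
c_{ij}-p_j<u_i+\delta\ \text{ for every arc},\qquad
c_{ij}-b\ge u_i-\delta\ \text{ for every claim }(i;b,q)\text{ on }j.
\]
The first holds initially. When $u_i$ is lowered, maximality shows that every source eligible for $i$ was exhausted and has raised its price, so the inequality is preserved. The second holds when the claim is made, and $u_i$ never rises.

Let $\Phi=\sum bq-\sum_id_iu_i$, where the first sum is over all claims. Initially $\Phi=0$. At the start of any round some supply is unclaimed, so some price is zero. Hence $u_i>-C-\delta$, every bid price is below $C+2\delta$, and $\Phi<(2C+3\delta)L$. During the round, sink $i$ either raises the price of a quantity $D_i$ by $\delta$, or lowers $u_i$ by $\delta$. Thus $\Phi$ grows by at least $\delta\sum_iD_i>\delta^2L/C$. The number of rounds is at most $1+C(2C+3\delta)/\delta^2\le28(C/\eps)^2$.

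Every final claim satisfies $c_{ij}-p_j\ge u_i-\delta>x_i-2\delta$. The remaining flow has weight at most $L\delta/C$ and uses sources of price zero, so it satisfies $c_{ij}-p_j\ge-C\ge x_i-C$. Summing over the plan and applying~\eqref{e:dual} bounds the error by $3\delta L$.
\end{proof}

\subsection{Lower bound for deterministic methods}

From now on there are $n$ sinks and $n$ sources of weight one, so $L=n$. An arc is either \emph{free}, with cost $0$, or \emph{dear}, with cost $-C$. Fix $T,K\ge1$, and put
\[
\gamma=\frac1{1000T^2},\qquad \pi_o=\frac17\Bigl(\frac34\Bigr)^{|o|}\quad(o\in\mathbb Z).
\]
The law $\pi$ has mean $0$ and variance $24$. Let $H$ be the least integer with
\[
\sum_{|o|\ge H}\pi_o=\frac87\Bigl(\frac34\Bigr)^H\le\gamma .
\]

\subsubsection{The adversary}

The adversary keeps a list of \emph{settled} arcs with their costs. This list will be an initial segment of the scan order. It also maintains the following structure.
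\begin{itemize}
\item The unsettled arcs form vertex-disjoint \emph{blocks} $X\times Y$ with $|X|=|Y|$. This number is the \emph{size} of the block. A vertex is \emph{live} if it lies in a block.
\item The live vertices are partitioned into \emph{clusters}. Every settled free arc with two live ends lies inside a cluster.
\item Every cluster has an integer \emph{level}, which its vertices share. In each block, the sinks have a common level $a$ and the sources have level $a+1$. We call $a$ the level of the block.
\end{itemize}
Initially there is one block $I\times J$, of level $0$, and the clusters are singletons. Given the operations of a round, the adversary takes four steps. It may drop vertices from blocks along the way, keeping the two sides equal.

\medskip\noindent\textbf{Step 1: hubs.}
In each block, for each forward bidding operation, choose the $K$ sources that would rank first if all arcs were free. Choose sinks in the same way for each reverse operation. Add vertices until $K^2$ are chosen on each side, or choose all vertices if the block is smaller than that. Call the chosen vertices \emph{hubs}. Append to the list, as free arcs, all arcs of the block with a hub end. Then drop the hubs.

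\medskip\noindent\textbf{Step 2: uniform blocks.}
Run each pass over the current list, and let $D'_i,S'_j$ be the quantities left in that pass. Divide the blocks into smaller vertex-disjoint blocks that are \emph{uniform}. This means that, for each pass, each of the statements
\begin{equation}\label{e:three}
\text{$(i,j)$ would be eligible if free},\qquad 2D'_i\ge3S'_j,\qquad 2S'_j\ge3D'_i
\end{equation}
has the same truth value on all arcs of the block.

\medskip\noindent\textbf{Step 3: cells.}
Choose an integer $G$. Give each cluster a label $(g,o,h)$, with $g\in\{1,\dots,G\}$, an \emph{offset} $o\in\mathbb Z$, and $h\in\{1,2\}$. For a uniform block of size $R$, choose an integer $q$ with
\begin{equation}\label{e:q}
1\le q\le\frac{R}{14\cdot4^HG}.
\end{equation}
On each side of that block, for each label with $|o|\le H$, choose a \emph{cell} of exactly
\[
m_o=q\,3^{|o|}4^{H-|o|}
\]
vertices with that label. Consecutive values of $m_o$ differ by a factor $4/3$.

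\medskip\noindent\textbf{Step 4: new arcs.}
Take each uniform block, each $g$, and each $o$ with $-H<o\le H$. List the sinks of the cells $(g,o,1),(g,o,2)$ in that order. List the sources of the cells $(g,o-1,2),(g,o-1,1)$ in that order. Append all arcs between these two lists as free arcs, in lexicographic order. We call this set of arcs a \emph{panel}.

For each uniform block, each $o$ with $|o|<H$ and each $h$, form a new block from the cells $(g,o,h)$, $1\le g\le G$. After all the panels, append as dear every unsettled arc that is not in a new block. Add to the level of each live vertex its offset. Two live vertices now share a cluster if they have the same $g$ and the same new level.

\medskip
These steps preserve the structure. Vertices of an old cluster have the same label, so they stay together. In a block of level $a$, both ends of a panel arc have the same $g$ and the new level $a+o$. Both sides of a new block have the same offset, so their levels still differ by one.

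We show in Theorems~\ref{t:price} and~\ref{t:any} that Steps 2 and 3 can be carried out while dropping few vertices.

\subsubsection{Unsettled arcs do not affect the answers}

\begin{lemma}\label{l:blind}
After Step 4, the answers to all operations of the round are determined. They do not depend on the costs or the order later given to the unsettled arcs.
\end{lemma}

\begin{proof}
Consider a forward bidding operation and a sink that is live after Step 1. It has $K$ free arcs to hubs, and these outrank every arc left in its block, even if that arc is free. All arcs at the other sinks are settled. Reverse operations are symmetric.

Now fix a pass and a uniform block. If the arcs of the block would be ineligible when free, they are also ineligible when dear. Otherwise, all its panel arcs are eligible. Each vertex lies in at most one panel, so the scan reaches that panel with the quantities $D',S'$.

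In a panel, an initial segment of either list is exhausted whenever its total quantity is at most the total of the other list. Indeed, if a sink is not exhausted, then all sources are used up by that sink and earlier ones. If a source is not exhausted, then all sinks are used up by that source and earlier ones.

The panel has $2m_o$ sinks and $2m_{o-1}$ sources. Taking maxima and minima over the uniform block, there are three cases.
\begin{enumerate}
\item If $2D'_i\ge3S'_j$ throughout, then
\[
2m_{o-1}\max S'\le2\cdot\tfrac43m_o\cdot\tfrac23\min D'\le2m_o\min D'.
\]
All sources of the panel are exhausted.
\item If $2S'_j\ge3D'_i$ throughout, then all sinks are exhausted, by symmetry.
\item Otherwise $\max D'\le\frac32\min S'$ and $\max S'\le\frac32\min D'$. Hence
\[
m_o\max D'\le2m_{o-1}\min S',\qquad m_{o-1}\max S'\le2m_o\min D'.
\]
The sinks with $h=1$ and the sources with $h=2$ are exhausted.
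\end{enumerate}
The same case applies to every panel of the uniform block, and every cell with $|o|<H$ lies in a panel. Thus each new block has one whole side exhausted before any of its arcs is scanned. Those arcs receive no claims.
\end{proof}

\subsubsection{Slowly spreading levels force an error}

\begin{lemma}\label{l:error}
Suppose that after $T$ rounds the blocks have total size $V\ge(1-5\gamma T)n$, and that each has size at least $1/\gamma$. For any complete plan $f$, the remaining arcs can be settled so that the error of $f$ exceeds $Cn/(50\sq T)$.
\end{lemma}

\begin{proof}
Let $w_a$ be the total size of the blocks of level $a$. By~\eqref{e:q}, a uniform block of size $R$ produces new blocks of offset $o$ with total size $2Gm_o\le R\pi_o$. By induction, $w_a\le n\Pr[\Sigma=a]$, where $\Sigma$ is a sum of $T$ independent variables with law $\pi$. Chebyshev's inequality gives $\Pr[|\Sigma|>10\sqrt T]\le0.24$. At most $21\sqrt T$ integers have absolute value at most $10\sqrt T$, so some level $a$ has
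\[
w_a\ge\frac{(1-0.005-0.24)\,n}{21\sqrt T}\ge\frac n{28\sqrt T}.
\]

Consider the live sinks of level at most $a$ and the live sources of level at least $a+1$. There are $V+w_a$ of them, and no settled free arc joins two of them. The other vertices cover all settled free arcs, so $f$ puts at most $2n-V-w_a$ on those arcs.

A uniformly random perfect matching in each block carries, in total, an expected flow of at most $\gamma n$ under $f$. Choose matchings that carry at most this much. Make their arcs free and all other unsettled arcs dear. An optimal plan then puts at least $V$ on free arcs. The error of $f$, divided by $C$, is at least
\[
w_a-2(n-V)-\gamma n\ge\Bigl(\frac1{28}-0.011\Bigr)\frac n{\sqrt T}>\frac n{50\sqrt T}.\qedhere
\]
\end{proof}

\subsubsection{Price-based methods need quadratically many rounds}

\begin{theorem}\label{t:price}
For all $T,K\ge1$ there is an $n\le\exp(O(K^2T^2\log 2T))$ with the following property. Every deterministic method of width $K$ that uses price-based passes and stops after $T$ rounds has error greater than $CL/(50\sqrt T)$ on some $n\times n$ problem with unit weights and costs in $\{0,-C\}$.
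\end{theorem}

\begin{proof}
For Step 2, consider one comparison $\alpha_i\ge\beta_j$ on a block. Sort the sinks by decreasing $\alpha$ and the sources by increasing $\beta$. Let $k$ be the last index with $\alpha_k\ge\beta_k$, or $0$ if there is none. The comparison holds on all arcs among the first $k$ sinks and sources, and fails on all arcs among the rest. So one comparison divides a block into at most two, with no vertices dropped.

On unsettled arcs, the statements~\eqref{e:three} involve at most $K(K+3)$ comparisons in a round. Step 4 divides each uniform block into fewer than $4H$ blocks. The number of blocks therefore never exceeds
\[
B=\bigl(4H\cdot2^{K(K+3)}\bigr)^T.
\]
Put
\[
A=224\,T\,4^HB/\gamma^3,\qquad\Lambda=A^2,\qquad n=\Lambda^T.
\]
Since $H=O(\log2T)$, this $n$ satisfies the stated bound.

In round $t$, take $G=\Lambda^{T-t}$. Suppose inductively that the clusters have at most $W=2\Lambda^{t-1}$ vertices. Drop every uniform block of size less than $\gamma n/B$. For a remaining block of size $R$, set
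\[
x=\frac R{14\cdot4^HG}\ge\frac{8TAW}{\gamma^2},\qquad q=\lfloor(1-\gamma)x\rfloor\ge(1-2\gamma)x .
\]

Label the clusters independently, giving $(g,o,h)$ probability $\pi_o/(2G)$. On one side of a block, the number of vertices with a given label is a sum of independent variables in $[0,W]$. For $|o|\le H$, its mean is $x\,3^{|o|}4^{H-|o|}\ge x$, and $m_o$ is at most $1-\gamma$ times that mean. By the Chernoff bound, there are too few vertices for the cell with probability at most
\[
\exp\bigl(-\gamma^2x/(2W)\bigr)\le e^{-4TA}.
\]
There are at most $2n=2A^{2T}<e^{4TA}$ cells. Hence some labelling allows every cell to be filled.

The cells with a given $g$ contain at most $2n/G=2\Lambda^t$ vertices, which continues the induction. Every new block has size at least $q\ge1/\gamma$.

In one round, the total block size falls by at most $K^2B\le\gamma n$ through hubs, and by at most $\gamma n$ through small blocks. Each remaining block keeps a fraction at least $(1-2\gamma)(1-\gamma)\ge1-3\gamma$ of its size. Thus $V\ge(1-5\gamma T)n$ after $T$ rounds. Apply Lemma~\ref{l:error} to the plan that the method returns. By Lemma~\ref{l:blind}, the method receives the same answers, and returns the same plan, on the completed problem.
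\end{proof}

\subsubsection{Arbitrary arc sets do not help}

\begin{theorem}\label{t:any}
The conclusion of Theorem~\ref{t:price} holds for all deterministic methods of width $K$, with arbitrary sets $Q$, for a larger $n$ that depends only on $T$ and $K$.
\end{theorem}

\begin{proof}
We maintain a product structure, so that Ramsey's theorem can be used in Step 2. A \emph{family of multiplicity $R$} consists of $R$ clusters of the same level, whose vertices are indexed by a common set of \emph{positions}. After round $t$, the clusters will be partitioned into families of multiplicity $R_t$, and the families into \emph{bundles}, with these properties:
\begin{itemize}
\item each side of a block consists of the vertices in one position of one family;
\item the two sides of a block belong to families in the same bundle;
\item a bundle has at most $P_t=2(14\cdot4^H)^t$ positions in all.
\end{itemize}
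The two families of a block are distinct, because their levels differ. Initially there is one bundle, with one family of sinks and one of sources, and $R_0=n$.

In round $t$, take $G=R_t$ and $R'=14\cdot4^HG$. After Step 1, drop $K^2P_{t-1}$ clusters from each family, including all that contained a hub.

The truth values in~\eqref{e:three} color the arcs with at most $8^K$ colors. The bipartite Ramsey theorem states that every coloring of a sufficiently large complete bipartite graph with this many colors contains a monochromatic complete bipartite graph of any prescribed size. Apply it once for each block of a bundle. This gives a number $R^*$, depending only on $K$, $P_{t-1}$ and $R'$, such that from any $R^*$ clusters in each family we can select $R'$ in each family on which every block is uniform. Extract such sub-bundles repeatedly, and drop the fewer than $R^*$ clusters left in each family.

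In each sub-bundle take $q=1$. In each family, give the label $(g,o,h)$ to exactly $m_o$ clusters, for all $|o|\le H$, and drop the rest. This fills all cells, and~\eqref{e:q} holds with equality.

Perform Step 4, forming the new clusters separately in each sub-bundle. Number the clusters with a given label in each old family from $1$ to $m_o$. Divide each new block, according to this number, into $m_o$ blocks of size $G$, and settle the arcs between different ones as dear. This does not affect Lemma~\ref{l:blind}.

Each sub-bundle becomes a new bundle. For each new level, its $G$ clusters form a family. A new position is specified by an old position, the pair $(o,h)$, and the number just assigned. There are at most $P_t$ of these, so the structure is restored.

Finally, choose the multiplicities backwards:
\[
R_T=1/\gamma,\qquad R_{t-1}=(R^*+K^2P_{t-1})/\gamma .
\]
Each round loses at most a fraction $2\gamma$ of the total block size. Lemmas~\ref{l:blind} and~\ref{l:error} now apply as before.
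\end{proof}

\subsection{Lower bound for randomized methods}

The preceding adversary builds the costs in response to the operations. Against a randomized method, the costs must be fixed in advance. We can do this for the following kind of pass.

\begin{definition}[Coarse pass]
In a \emph{coarse pass}, the sinks and the sources are each partitioned into at most $K$ classes. The numbers $p_j,u_i$ and the quantities $D_i,S_j\in\{0,1\}$ are constant on classes, and $Q$ is a union of products of classes. The answer is a maximal matching of the eligible arcs with $D_i=S_j=1$, chosen by an adversary.
\end{definition}

On a problem with unit weights, the threshold auction uses only coarse passes, with $K=O(C/\eps)$. Its round bound therefore holds in this model too.

\subsubsection{A random transport problem}

Keep $\gamma$ and $H$ as above. A \emph{letter} is a triple $(o,h,z)$ with $|o|\le H$, $h\in\{1,2\}$ and $z\in\{0,1\}$. Let $\Omega$ be the set of letters. Define a law $\lambda$ on $\Omega$ with independent coordinates: the offset $o$ has probability proportional to $\pi_o$, $h$ is uniform, and $z=1$ with probability $\gamma$. The offset has mean zero and variance at most $24$, and $|o|=H$ with probability at most $\gamma$.

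A \emph{word} is a sequence of $T$ letters. Let $Z$ be a common denominator of the probabilities in $\lambda^{\otimes T}$, and let $n$ be a large multiple of $Z$. Assign words to the sinks uniformly at random, subject to having exactly the frequencies $\lambda^{\otimes T}$. Do the same independently for the sources. A vertex is a \emph{$t$-hub} if its $t$-th letter has $z=1$.

A sink $i$ and a source $j$ are
\begin{itemize}
\item \emph{$t$-tied} if their first $t$ letters agree and none of these has $|o|=H$;
\item \emph{$t$-linked} if, for some $s\le t$, they are $(s-1)$-tied, the $s$-th offset of $j$ is one less than that of $i$, and their letters $s+1,\dots,t$ agree;
\item \emph{$t$-related} if they are $t$-tied or $t$-linked.
\end{itemize}
Every pair is $0$-tied, and $t$-related pairs are $(t-1)$-related. The free arcs are of three kinds:
\begin{enumerate}
\item[(F1)] all $T$-linked pairs;
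\item[(F2)] for each $t$, all $(t-1)$-related pairs with a $t$-hub end;
\item[(F3)] a matching $M^*$, consisting of a uniformly random perfect matching between the sinks and sources of each word that contains no letter with $|o|=H$.
\end{enumerate}
If a pair is not $t$-related, or has a $t$-hub end, its cost is determined by the first $t$ letters of its ends.

\subsubsection{Linked arcs can cover all related arcs}

Suppose some vertices are partitioned into \emph{types}, each lying on one side and sharing its first $t-1$ letters. Let $Q$ be a union of products of types. For a type $a$ and a letter $\omega$ with $z=0$, form a \emph{subtype} $(a,\omega)$ with nominal capacity $\lambda(\omega)|a|$. We regard $\omega$ as its $t$-th letter, so the relations above make sense for subtypes.

\begin{lemma}\label{l:cover}
There is a flow $y$ between sink and source subtypes that respects the capacities, uses only $t$-linked pairs in $Q$, and fills at least one end of every $t$-related pair in $Q$.
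\end{lemma}

\begin{proof}
Join two types if they are $(t-1)$-tied and their product lies in $Q$. Choose values $r(a)\in\{0,1,2\}$ with $r(a)+r(b)\ge2$ for all joined types, so as to minimize $\sum_a\phi(r(a))|a|$, where
\[
\phi(0)=0,\qquad\phi(1)=2,\qquad\phi(2)=5.
\]
For a set $X$ of types on one side, let $\|X\|$ be their total size, let $X_k$ consist of those with $r=k$, and let $\Gamma(X)$ be the set of their neighbors.

Lowering $r$ by one on $X_2$ and raising it by one on $\Gamma(X)_0$ preserves the constraints. So $3\|X_2\|\le2\|\Gamma(X)_0\|$. Doing the same with $X_1$ and $\Gamma(X)_1$ gives $2\|X_1\|\le3\|\Gamma(X)_1\|$. Hence
\begin{equation}\label{e:hall}
\tfrac12\sum_{a\in X}r(a)|a|=\|X_2\|+\tfrac12\|X_1\|\le\tfrac34\|\Gamma(X)\|.
\end{equation}

Among subtypes with $|o|<H$, mark those of a sink type $a$ with $h\le r(a)$, and those of a source type $b$ with $3-h\le r(b)$. Every $t$-tied pair in $Q$ has a marked end.

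A sink subtype with offset $o$ is $t$-linked to both subtypes with offset $o-1$ in each neighboring type. The probability of offset $o-1$ is at least $3/4$ of that of offset $o$. Thus~\eqref{e:hall} gives Hall's condition for filling all marked sink subtypes. The same holds for the marked source subtypes.

The Mendelsohn--Dulmage theorem~\cite{MD} states that, in a bipartite graph, if one matching covers a given set on the left and another covers a given set on the right, then a single matching covers both. Our capacities are rational, so after clearing denominators we obtain one flow that fills all marked subtypes. Extend it to a maximal flow on the $t$-linked pairs in $Q$. Each of those pairs then has a full end as well.
\end{proof}

\subsubsection{Randomization does not help coarse methods}

\begin{theorem}\label{t:rand}
For all $T,K\ge1$ there is an $n$ with the following property. Let a randomized method make at most $K$ coarse passes, and no other operations, in each of $T$ rounds. Then there are an $n\times n$ problem with unit weights and costs in $\{0,-C\}$, and a rule for choosing the maximal matchings, such that the error exceeds $CL/(50\sqrt T)$ with probability at least $4/5$.
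\end{theorem}

\begin{proof}
We use the random problem above and a randomized adversary. Both can be fixed at the end by averaging.

In each pass, the adversary first takes a maximal matching among the arcs that are eligible even when dear. It does this by a fixed rule, using no hidden data. It remains to find a maximal matching among the free arcs in a set, again called $Q$, that is a union of products of at most $2K$ classes per side. The passes of one round have a common refinement with at most $(2K)^K$ classes per side. Put $\kappa=2(2K)^K|\Omega|^T$.

\medskip\noindent\emph{The record.}
The adversary answers from a growing \emph{record}. After $t$ rounds, this contains:
\begin{itemize}
\item the first $t$ letters of every vertex;
\item a set of \emph{dead} vertices, their whole words, and the arcs of $M^*$ that join two of them;
\item a partition of the other, \emph{live}, vertices into clusters of a common size $W$. The members of a cluster share their letters $t+1,\dots,T$, which form its \emph{tail}.
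\end{itemize}
We maintain the following property.
\begin{quote}
$(*)$ Given the record and the random bits of the method, the tails are assigned to the clusters uniformly at random, subject to having exactly the frequencies $\lambda^{\otimes(T-t)}$.
\end{quote}
At $t=0$, pair the sinks and sources of each word uniformly at random, independently of $M^*$. This gives $(*)$ with $W=2$ and no dead vertices.

Let $\rho_T=\min\{\gamma,1/(2Z)\}$. We show by downward induction that there are numbers $\rho_t(W)>0$, with $\rho_T(W)=\rho_T$, such that the following holds for large $n$. If at most $\rho_t(W)n$ vertices are dead after $t$ rounds, then, with probability at least $1-(T-t)/(10T)$, the adversary answers the remaining rounds from its records and finishes with at most $\rho_Tn$ dead vertices.

\medskip\noindent\emph{Constants for round $t$.}
Suppose $\rho_t(\cdot)$ is known, and let $W$ be the current cluster size. Put $\theta_1=1$. For $k=1,\dots,\kappa+1$, put $\eta_k=\gamma\theta_k/10$, choose a multiple $m_k$ of $Z$ with
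\[
\frac{40T\kappa}{\sqrt{m_k}}+\frac{\kappa^2}{m_k}\le\eta_k,
\]
and set
\[
\sigma_k=\min\{\eta_k,\rho_t(m_kW)\},\qquad\theta_{k+1}=\frac{\sigma_k}{3\kappa WZ}.
\]
Define $\rho_{t-1}(W)=\min_k\sigma_k/3$. Only finitely many values of $W$ can arise over all rounds, so one large $n$ serves for all of them.

\medskip\noindent\emph{Removing small types.}
Partition the live vertices into types by side, refined class and first $t-1$ letters. There are at most $\kappa$ types. Hence, for some $k\le\kappa+1$, no type has size in $(\theta_{k+1}n,\theta_kn]$. Write $\theta,\eta,m,\sigma$ for the constants with this index.

Declare dead every cluster that meets a type of size at most $\theta_{k+1}n$. Suppose there are $x$ such clusters, so $x\le\kappa\theta_{k+1}n$. Then declare dead uniformly random clusters of each tail, as few as possible, so that the frequencies are exact again and the number of clusters is a multiple of $mZ$. Every tail has probability at least $1/Z$, so at most $Z(x+m)$ clusters die in all.

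For large $n$, at most $\sigma n$ vertices are now dead. Every surviving type has at least $\theta n/2$ live vertices. Property $(*)$ persists, because the new record has the same probability under every assignment of the remaining tails. For the arcs of $M^*$ between dead vertices, this uses the fact that the number of vertices with each word is fixed.

\medskip\noindent\emph{Merging clusters.}
Among the clusters with given letters $t+1,\dots,T$, form uniformly random groups of $m$, each containing exactly $m\lambda(\omega)$ clusters with $t$-th letter $\omega$. Record the groups and the $t$-th letters. The groups are the new clusters, of size $mW$.

All consistent pairs of an assignment and a grouping are equally likely. Thus the recorded grouping and letters are uniformly distributed, and $(*)$ holds for the new tails.

Let $N$ be the number of groups, so $NmW\le2n$ and $N\le n/m$. In one group, the number of vertices of type $a$ with letter $\omega$ has mean $\lambda(\omega)|a|/N$. It is obtained by sampling at most $m$ old clusters without replacement, so its variance is at most $mW^2$. Let $\Delta$ be the sum of the absolute deviations from these means, over all groups, types and letters. Then
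\[
\mathbb E\Delta\le\kappa NW\sqrt m\le2\kappa n/\sqrt m.
\]
With probability at least $1-1/(10T)$ we have $\Delta\le20T\kappa n/\sqrt m$. Assume this from now on.

\medskip\noindent\emph{Answering a pass.}
Take the flow $y$ from Lemma~\ref{l:cover}, and build a matching in three stages.

First, in each group, plan $\lfloor y(X,Y)/N\rfloor$ matched pairs between subtypes $X$ and $Y$. Cancel planned pairs until no subtype is asked for more vertices than it has in that group. The pairs that remain are $t$-linked and share their tail, so they are free by (F1). In the subtypes filled by $y$, at most $2\Delta+\kappa^2N\le\eta n$ vertices remain unmatched.

Second, let $U$ consist of these unmatched vertices and the dead vertices. Then $|U|\le2\eta n$. Every surviving type contains at least $\gamma\theta n/2-\Delta\ge2\eta n$ live $t$-hubs, all still unmatched. Whenever a vertex of $U$ is $(t-1)$-related to a surviving type through arcs of $Q$, match it to an unused $t$-hub of one such type. These arcs are free by (F2).

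Third, extend the matching greedily along arcs of $Q$ that the record shows to be free.

The result is maximal. Take any free arc in $Q$. If both ends are dead, or one is a $t$-hub, or the pair is not $t$-related, then the record shows that it is free, and the third stage leaves an end matched. Otherwise, if exactly one end is dead, that end was matched in the second stage. In the remaining case both ends are live, and Lemma~\ref{l:cover} puts one of them in a full subtype. That end was matched in the first or second stage.

All passes of the round are answered in this way from the same record. At most $\rho_t(mW)n$ vertices are dead, which completes the induction.

\medskip\noindent\emph{The error.}
With probability at least $9/10$, the adversary finishes with at most $\rho_Tn$ dead vertices. Each word then has at least $n/(2Z)$ live sources. Given the final record and the method's random bits, the law of $M^*$ is invariant under permutations of the live sources of one word. The returned plan therefore puts expected flow at most $2Z$ on arcs of $M^*$ with two live ends. For large $n$, this flow is at most $\gamma n$ with probability at least $9/10$. Arcs with a dead end carry at most $\gamma n$ more.

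Give each sink the level $\Sigma$, the sum of its offsets, and give each source the level $\Sigma+1$. Arcs of kind (F1) join equal levels. By Chebyshev's inequality, as in Lemma~\ref{l:error}, some value $a$ of $\Sigma$ has frequency at least $1/(28\sqrt T)$. The sinks of level greater than $a$, the sources of level at most $a$, and all hubs together cover every arc of kinds (F1) and (F2). These arcs thus carry at most
\[
n-\frac n{28\sqrt T}+2\gamma Tn.
\]
On the other hand, $|M^*|\ge(1-\gamma T)n$. With probability at least $4/5$, the error is at least
\[
Cn\Bigl(\frac1{28\sqrt T}-3\gamma T-2\gamma\Bigr)>\frac{Cn}{50\sqrt T}.\qedhere
\]
\end{proof}

\subsection{Maximal matching queries are a special case}

Let $E$ be the edge set of a hidden bipartite graph. An \emph{edge query}~\cite{KNS} names a set $Q$ of pairs and receives a maximal matching of $Q\cap E$. A \emph{vertex query}~\cite{KK} is the case in which $Q$ is induced by a set of vertices.

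\begin{corollary}\label{c:match}
Suppose an algorithm finds a $(1-\eps)$-approximate maximum matching in every bipartite graph. Suppose its number of rounds, and its number of queries per round, are bounded in terms of $\eps$ alone. Then it needs more than $1/(50\eps)^2$ rounds in each of these cases:
\begin{enumerate}
\item it is deterministic and uses edge queries, even if every answer is greedy in one fixed order of the edges;
\item it is randomized, uses vertex queries with worst-case answers, and succeeds with probability greater than $1/5$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $E$ be the set of free arcs, and take $C=1$. A query is a pass with unit quantities and $p=u=0$, and a vertex query is a coarse pass. Extend the returned matching to a complete plan. When the algorithm succeeds, that plan has error at most $\eps n$. Theorems~\ref{t:any} and~\ref{t:rand} give $\eps>1/(50\sqrt T)$.
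\end{proof}

\section{Conclusions}

For deterministic methods built from bids and greedy passes, with a size-independent number of operations per round, the best size-independent bound on the number of rounds is $\Theta((C/\eps)^2)$ for $0<\eps\le C$. A plain ascending auction attains it on all real-valued problems, and the lower bound already holds for unit weights and two cost values. Scaling, reverse bidding and exact optimization between rounds can improve only the constant. The same order is optimal for randomized methods that use coarse passes.

These results have three limits. They concern the stated operations, and are not lower bounds for unrestricted streaming or parallel algorithms. The hard problems are large, and in Theorems~\ref{t:any} and~\ref{t:rand} their size grows very rapidly with $T$, so bounds that depend on the size can be smaller. Finally, the randomized theorem does not cover bidding operations, real quantities, arbitrary arc sets or a fixed scan order. A randomized method using one of these features might still have a subquadratic size-independent bound, and deciding this is the natural next problem.

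\end{document}
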